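\documentclass[twocolumn,aps,pra,showkeys]{revtex4-2}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{\Large Short proofs of the information-theoretic twin paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two twins, Alice at rest and Bob on a round trip, exchange signals over Gaussian
channels with the same average power, finite bandwidth, and noise level.
Jarett and Cover conjectured that Alice can send more bits per second of her
time than Bob can per second of his.
Kova\v{c}evi\'c, Pinelis, and Kountouris proved this for constant speed and
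sufficiently high power, by means of an integral inequality that they obtained
from extremal probability theory.
We show that their inequality holds pointwise, before any integration, and that
in this form it follows in two lines from Bernoulli's inequality.
We also give a separate short proof of the conjecture, in the same model, for
every positive power and for variable speed bounded away from the speed of light.
\end{abstract}

\keywords{twin paradox, Doppler effect, channel capacity, Bernoulli's inequality, water-filling}

\maketitle

\section{Introduction}

The rate at which information can be sent reliably through Gaussian noise is
determined by the power and the bandwidth of the received signal \cite{shannon}.
Relative motion changes both, and it also makes the sender and the receiver
disagree about how long the transmission lasts.
Two parties with identical equipment therefore need not be equally good at
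communicating with each other.

Jarett and Cover \cite{jarett+cover} studied this effect for the twins of special
relativity.
They conjectured that, under symmetric transmission constraints, the twin who
stays at home achieves the higher rate, and they verified this for circular and
for radial motion at constant speed.
Kova\v{c}evi\'c, Pinelis, and Kountouris \cite{kpk} extended the result to all
closed trajectories traversed at constant speed, provided that the power is high
enough.
The core of their paper is an integral inequality \cite[Thm.~1]{kpk}.
Its proof, the only one known to us, invokes a theorem of Hoeffding
\cite{hoeffding} to pass to distributions with at most two atoms, and then
treats a three-parameter family of inequalities by computing first and second
derivatives of auxiliary functions.

\textit{Results:}
We prove the inequality of \cite{kpk} by applying Bernoulli's inequality to its
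integrand (Theorem~\ref{thm:inequality}).
No reduction to extremal distributions and no differentiation is involved, and
the zero-mean hypothesis of \cite{kpk} turns out to be unnecessary.
The constant-speed, high-power case of the conjecture then follows from one
algebraic identity (Corollary~\ref{cor:constant}).
An independent argument, also short, proves the conjecture at finite bandwidth
for every positive power and for variable speed bounded away from that of light
(Theorem~\ref{thm:general}).
The variable-speed case was left open in \cite{kpk}.

\textit{Relevance and context:}
The model, and the reduction of the constant-speed case to an integral
inequality, are due to \cite{jarett+cover} and \cite{kpk}, respectively; we
rederive the formulas that we need.
Two further works are close to Theorem~\ref{thm:general}.
Li, Chen, Uysal, and Skoglund \cite[Lem.~3]{li} showed that, for variable speed
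as well, the Doppler factors received by the traveler are stochastically larger
than those received by his twin.
They attribute this to two effects, a pointwise inequality between the factors
and a reweighting of time, and our proof of Theorem~\ref{thm:general} rests on
the same two effects.
Their comparison is made on the receivers' clocks and is applied at fixed
transmit power, whereas the conjecture concerns the senders' clocks and optimized
power.
For fading channels, Tepedelenlio\u{g}lu, Rajan, and Zhang
\cite[Sec.~III-B]{tepedelenlioglu} showed that stochastically larger gains give
a capacity at least as large under optimal power adaptation.
Section~\ref{sec:general} can be read as a direct and strict version of that
comparison for the twins.
Neither of these results is assumed below.

\section{The model and the conjecture}

This section recalls the model of \cite{jarett+cover, kpk}.
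We set the speed of light to $1$ and use natural logarithms; the base affects
none of the inequalities.

\subsection{The journey and its Doppler factors}

Alice rests at the origin of an inertial frame, and Bob travels along a closed
trajectory, which may or may not pass through her position.
We assume throughout that his position is a nonconstant Lipschitz function of her
time, with Lipschitz constant less than $1$.
This includes all piecewise smooth motions with speed bounded away from $1$.
Relations involving velocities are understood to hold almost everywhere.

The journey lasts $T_A$ on Alice's clock and $T_B$ on Bob's.
We parametrize everything by Bob's proper time $\tau$ and write
\begin{equation}
  \av{h} \coloneqq \frac{1}{T_B} \int_0^{T_B} h(\tau) \,d\tau .
\end{equation}
In Alice's frame, let $t(\tau)$ be the time, $r(\tau)$ Bob's distance from her,
$\beta(\tau)$ his speed, and $\beta_r(\tau) = dr/dt$ his radial velocity, so that
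$|\beta_r| \leqslant \beta$.
Since $dt/d\tau = (1-\beta^2)^{-1/2}$, the aging factor is
\begin{equation}
\label{eq:gamma}
  \gamma \coloneqq \frac{T_A}{T_B} = \av{(1-\beta^2)^{-1/2}} > 1 .
\end{equation}

The signal that Bob receives at $\tau$ left Alice at her time $t - r$, and the
signal that he emits at $\tau$ reaches her at $t + r$.
The Doppler factors $\alpha_A$ and $\alpha_B$ of her and his transmissions are
thus given by
\begin{subequations}
\label{eq:doppler}
\begin{align}
\label{eq:dopplerA}
  \alpha_A &= \frac{d(t-r)}{d\tau} = \frac{1-\beta_r}{\sqrt{1-\beta^2}} , \\
  \frac{1}{\alpha_B} &= \frac{d(t+r)}{d\tau} = \frac{1+\beta_r}{\sqrt{1-\beta^2}} .
\end{align}
\end{subequations}
Both are bounded and bounded away from zero.
Because $r(0) = r(T_B)$, integration gives
\begin{equation}
\label{eq:means}
  \av{\alpha_A} = \av{1/\alpha_B} = \gamma .
\end{equation}

\subsection{Transmission rates}

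Each twin has average power $\overline{P} > 0$ and bandwidth $W \in (0,\infty)$,
and each receiver sees white Gaussian noise of spectral density $\eta > 0$.
Put $\sigma \coloneqq \overline{P}/(\eta W)$.
In the model of \cite{jarett+cover}, a sender who uses instantaneous power
$\eta W p$ at Doppler factor $\alpha$ conveys $W \ln(1+\alpha p)$ nats per second
of the sender's time.
The schedule $p \geqslant 0$ may be chosen freely, subject to having average
$\sigma$ on the sender's clock.
By \eqref{eq:dopplerA}, the average of a function $h$ over Alice's transmission
time is $\gamma^{-1}\av{\alpha_A h}$.
The maximum rates are therefore
\begin{subequations}
\label{eq:rates}
\begin{align}
  \overline{C}_A &= W \sup_{\gamma^{-1}\av{\alpha_A p} = \sigma}
      \gamma^{-1} \av{\alpha_A \ln(1+\alpha_A p)} , \\
  \overline{C}_B &= W \sup_{\av{p} = \sigma} \av{\ln(1+\alpha_B p)} .
\end{align}
\end{subequations}

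These problems are solved by the classical water-filling rule
\cite{shannon, goldsmith+varaiya}.
Indeed, for $\lambda, \alpha > 0$ the concave function
$p \mapsto \ln(1+\alpha p) - p/\lambda$ is maximized over $p \geqslant 0$ at
\begin{equation}
\label{eq:water}
  p = \max\{0, \lambda - 1/\alpha\} .
\end{equation}
Hence the schedule \eqref{eq:water} is optimal when the level $\lambda$ makes its
average equal to $\sigma$.
Such a level exists, since that average depends continuously on $\lambda$ and
goes from $0$ to $\infty$.

\subsection{Statement of the conjecture}

For this model, the conjecture of Jarett and Cover
\cite[Sec.~VIII]{jarett+cover} asserts that
\begin{equation}
\label{eq:conjecture}
  \overline{C}_A > \overline{C}_B .
\end{equation}
In terms of the energy $\overline{P}/\overline{C}$ spent on a unit of
information, it says that communication costs Bob more than it costs Alice.

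\section{Proof of the conjecture: Constant speed and high power}
\label{sec:constant}

In this section we adopt the hypotheses of \cite{kpk}: the speed
$\beta \in (0,1)$ is constant, and
\begin{equation}
\label{eq:high}
  \sigma \geqslant \max\left\{ \frac{b}{\gamma(1-b)} ,\ \gamma b \right\} ,
\end{equation}
where $b \coloneqq \esssup |\beta_r| \leqslant \beta$.
Now $\gamma^{-2} = 1-\beta^2$, $\alpha_A = \gamma(1-\beta_r)$,
$1/\alpha_B = \gamma(1+\beta_r)$, and $\av{\beta_r} = 0$.

By \eqref{eq:means}, the schedules $\sigma + 1/\gamma - 1/\alpha_A$ for Alice and
$\sigma + \gamma - 1/\alpha_B$ for Bob have average $\sigma$ on the respective
clocks, and by \eqref{eq:high} they are nonnegative.
They are thus of the form \eqref{eq:water}, so
\begin{subequations}
\begin{align}
  \overline{C}_A &= W \av{(1-\beta_r) \ln\big( (1-\beta_r)(1+\gamma\sigma) \big)} , \\
  \overline{C}_B &= W \av{\ln \frac{1+\sigma/\gamma}{1+\beta_r}} .
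\end{align}
\end{subequations}
Subtracting, we arrive at the formula used in \cite{kpk}:
\begin{equation}
\label{eq:gap}
  \frac{\overline{C}_A - \overline{C}_B}{W}
   = \av{g(\beta_r)} - \ln \frac{1+\sigma/\gamma}{1+\gamma\sigma} ,
\end{equation}
where
\begin{equation}
  g(y) \coloneqq (1-y)\ln(1-y) + \ln(1+y) .
\end{equation}
The first term in \eqref{eq:gap} is controlled by the following pointwise form of
\cite[Thm.~1]{kpk}.

\begin{theorem}
\label{thm:inequality}
Let $0 < b < 1$. Then
\begin{equation}
\label{eq:pointwise}
  g(y) > \ln(1-b^3) \quad \text{for all } y \in [-b,b] .
\end{equation}
Consequently, every measurable $f \colon [0,1] \to [-b,b]$ satisfies
\begin{equation}
\label{eq:integral}
  \int_0^1 g(f(x)) \,dx > \ln(1-b^3) .
\end{equation}
\end{theorem}

Before proving it, we deduce the main result of \cite{kpk}.

\begin{corollary}
\label{cor:constant}
If Bob's speed is constant and \eqref{eq:high} holds, then
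$\overline{C}_A > \overline{C}_B$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:high} gives $\gamma\sigma/(1+\gamma\sigma) \geqslant b$, so
\begin{equation}
\label{eq:ratio}
  \frac{1+\sigma/\gamma}{1+\gamma\sigma}
   = 1 - \beta^2 \frac{\gamma\sigma}{1+\gamma\sigma}
   \leqslant 1 - b^3 .
\end{equation}
If $b > 0$, then \eqref{eq:gap} is positive by \eqref{eq:pointwise}.
If $b = 0$, it is positive because $g(0) = 0$ and the ratio in \eqref{eq:ratio}
is less than $1$.
\end{proof}

\begin{remark}
In \cite{kpk}, inequality \eqref{eq:integral} is stated under the additional
hypothesis $\int_0^1 f(x)\,dx = 0$.
The condition $b > 0$ is implicit there, since both sides vanish when $b = 0$.
The bound \eqref{eq:pointwise} also yields the probabilistic version given in
\cite{kpk}, namely $\mathbb{E}[g(Y)] > \ln(1-b^3)$ whenever $|Y| \leqslant b$,
again with no assumption on the mean.
\end{remark}

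\begin{proof}[Proof of Theorem~\ref{thm:inequality}]
Bernoulli's inequality \cite{hlp} states that $(1+u)^s \geqslant 1+su$ for
$u \geqslant 0$ and $s \geqslant 1$, strictly if $u > 0$ and $s > 1$.

For $-b \leqslant y < 0$, take $u = -y$ and $s = 1-y$:
\begin{align*}
  e^{g(y)} = (1+y)(1-y)^{1-y} &> (1+y)(1-y+y^2) \\
     &= 1 + y^3 \geqslant 1 - b^3 .
\end{align*}
For $0 \leqslant y \leqslant b$, take $u = y$ and $s = 1/(1-y)$:
\begin{align*}
  e^{g(y)/(1-y)} &= (1-y)(1+y)^{1/(1-y)} \\
     &\geqslant (1-y)\Big( 1 + \frac{y}{1-y} \Big) = 1 ,
\end{align*}
so $g(y) \geqslant 0 > \ln(1-b^3)$.
This proves \eqref{eq:pointwise}, and \eqref{eq:integral} follows by integration.
\end{proof}

\section{Proof of the conjecture: Variable speed and arbitrary power}
\label{sec:general}

We now drop both hypotheses of Section~\ref{sec:constant}, and we use none of its
results.
Besides \eqref{eq:gamma} and \eqref{eq:means}, the only property of the motion
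that we need is the pointwise inequality
\begin{equation}
\label{eq:order}
  \frac{\alpha_A}{\alpha_B} = \frac{1-\beta_r^2}{1-\beta^2} \geqslant 1 ,
\end{equation}
noted also in \cite{li}.
The idea is to evaluate both rates at Alice's water level, so that Bob's optimal
schedule never has to be found.

\begin{theorem}
\label{thm:general}
Let Bob make a nontrivial closed journey, at a possibly variable speed bounded
away from that of light.
If the twins have the same average power $\overline{P} > 0$, finite bandwidth
$W > 0$, and noise density $\eta > 0$, then $\overline{C}_A > \overline{C}_B$.
\end{theorem}

\begin{proof}
Let $\lambda$ be Alice's level in \eqref{eq:water}, and for $\alpha > 0$ put
\begin{equation}
  \varphi(\alpha) \coloneqq \max_{p \geqslant 0}
     \big\{ \ln(1+\alpha p) - p/\lambda \big\} .
\end{equation}
By \eqref{eq:water}, this function vanishes for $\alpha \leqslant 1/\lambda$.
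For $\alpha \geqslant 1/\lambda$ it equals
$\ln(\lambda\alpha) - 1 + 1/(\lambda\alpha)$ and is strictly increasing.
Alice's optimal schedule attains the maximum at every instant, and no schedule of
Bob's can exceed it.
Averaging on the two clocks gives
\begin{subequations}
\begin{align}
  \overline{C}_A/W &= \sigma/\lambda + \gamma^{-1}\av{\alpha_A \varphi(\alpha_A)} , \\
  \overline{C}_B/W &\leqslant \sigma/\lambda + \av{\varphi(\alpha_B)} .
\end{align}
\end{subequations}
Since $\av{\alpha_A} = \gamma$, it follows that
\begin{multline}
\label{eq:two}
  \frac{\overline{C}_A - \overline{C}_B}{W}
   \geqslant \frac{1}{\gamma}
      \av{(\alpha_A-\gamma)\big(\varphi(\alpha_A)-\varphi(\gamma)\big)} \\
   + \av{\varphi(\alpha_A) - \varphi(\alpha_B)} .
\end{multline}
As $\varphi$ is nondecreasing, the first integrand is nonnegative (this is the
usual proof of Chebyshev's integral inequality \cite{hlp}), and so is the second,
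by \eqref{eq:order}.

It remains to see that one of the two terms is positive.
Because $\sigma > 0$, we have $\alpha_A > 1/\lambda$ on a set of positive measure.
If $\alpha_A$ is not almost everywhere constant, it also exceeds its mean $\gamma$
on a set of positive measure.
It then exceeds $\max\{\gamma, 1/\lambda\}$ on such a set, where the first
integrand is positive.
Otherwise $\alpha_A = \gamma > 1/\lambda$ almost everywhere.
In that case $\av{1/\alpha_B} = \gamma > 1$ forces $\alpha_B < 1 < \gamma$ on a set
of positive measure, where the second integrand is positive.
\end{proof}

\section{Concluding remarks}

The two terms in \eqref{eq:two} separate the two sources of Alice's advantage.
The first arises because her clock gives extra weight to the parts of the journey
on which her Doppler factor is large; it vanishes on a circular orbit around her
at constant speed.
The second arises from Bob's transverse velocity; it vanishes for radial motion.

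The strict inequality in Theorem~\ref{thm:general} does require finite bandwidth.
For $W = \infty$, a case raised in \cite[Sec.~IV]{kpk}, the instantaneous rate at
power $P$ is $\alpha P/\eta$.
The supremum over schedules is then $(\overline{P}/\eta) \esssup \alpha$, where
$\alpha$ is the sender's Doppler factor.
By \eqref{eq:order}, Alice still does at least as well as Bob.
For purely radial motion, however, $\alpha_A = \alpha_B$, and the twins tie.

\end{document}
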